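# ON ENLARGING THE STEPWISE $k$-FWER CRITICAL VALUES FOR PAIRWISE COMPARISONS OF NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

The $k$-FWER is the probability of making at least $k$ false rejections. The standard stepdown procedure controlling it for $n$ hypotheses has critical values $k\alpha/(n-i+k)$, which cannot be enlarged under arbitrary dependence. Guo and Rao suggested that more is possible for all pairwise comparisons in the one-way layout. In this article, we study how much more, for $m$ independent normal means with known variances and unrestricted sample sizes. We first construct a design that rules out multiplying the critical values by any common factor above $(2-1/k)|\log(1-\alpha)|/\alpha$. Then we show that the largest factor valid for all $m$, all sample sizes and all means tends to $2-1/k$ as $\alpha\to0$, uniformly in $k$. At $\alpha=0.05$, it lies between $1.70$ and $2.06$ for all sufficiently large $k$. Finally, we consider the single-step procedure as $m\to\infty$ with $\alpha$ fixed. Every factor below $1/\alpha$ is eventually valid if $k/m$ tends to $0$ or $\infty$, but no factor above $2|\log(1-\alpha)|/\alpha$ is valid if $k/m\to1/2$. We also show that the Tukey–Kramer inequality fails for the $k$-FWER.

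**1. Introduction.** Suppose that $n$ null hypotheses are tested simultaneously and that fewer than $k$ false rejections are regarded as harmless. The relevant error rate is then the $k$-FWER, the probability of rejecting at least $k$ true hypotheses. For $k=1$, this is the familywise error rate (FWER).

Hommel and Hoffmann (1988) and Lehmann and Romano (2005) showed that the stepdown procedure with critical values $k\alpha/(n-i+k)$ controls the $k$-FWER under arbitrary dependence. The latter authors also showed that, in this generality, the values cannot be increased. Stepup procedures are given in Romano and Shaikh (2006). Other critical values are available under independence (Guo and Romano, 2007) and positive dependence (Sarkar, 2008). Korn et al. (2004) and Romano and Wolf (2007) obtain critical values by resampling. Guo and Rao (2008) derived stepdown, stepup and generalized Hommel procedures from a generalized closure principle, an approach recently developed further by Guo and He (2026).

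The motivating example of Guo and Rao (2008) is the family of all pairwise comparisons in the one-way layout, where positive regression dependence fails (Yekutieli, 2008). They anticipate powerful $k$-FWER procedures exploiting its dependence structure. They also leave open the use of their principle with joint distributions and with logically related hypotheses, and pairwise comparisons involve both. For $k=1$, the logical relations were used by Shaffer (1986), Hommel (1986) and Bergmann and Hommel (1988). The dependence is then handled by the Tukey–Kramer inequality, proved by Hayter (1984), which says that equal sample sizes are least favorable. For $k\ge2$, a critical value can be simulated for any given design, but we know of no earlier result identifying the least favorable design or the gain that can be guaranteed.

In this paper, we study the largest factor $b_k(\alpha)$ by which the stepdown critical values can be multiplied in all pairwise comparisons of normal means with known variances. We prove that

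$$b_k(\alpha)\le\Big(2-\frac1k\Big)\frac{|\log(1-\alpha)|}{\alpha},\qquad \lim_{\alpha\to0}\ \sup_{k\ge1}\Big|b_k(\alpha)-\Big(2-\frac1k\Big)\Big|=0 .$$

The upper bound comes from a very unbalanced design, and it also limits stepup and generalized Hommel procedures. To approach it, one needs the dependence and the logical relations together. The main tool is an inequality for order statistics of independent lognormal variables.

Section 2 introduces the notation, and Section 3 gives the construction. Section 4 contains the probability inequalities, which are applied to the stepdown procedure in Section 5 and to the single-step procedure in Section 6. Section 7 discusses what remains open.

**2. Basic Setting.** Let $X_i=\theta_i+\sigma_iZ_i$, $i=1,\dots,m$, where the $Z_i$ are independent standard normal variables and the $\sigma_i>0$ are known. In the one-way layout, $\sigma_i^2$ is inversely proportional to the sample size of treatment $i$. We call $(\sigma_1,\dots,\sigma_m)$ the *design*, and call it *balanced* if the $\sigma_i$ are equal. The $n=m(m-1)/2$ hypotheses $H_{ij}:\theta_i=\theta_j$ are tested with

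$$T_{ij}=\frac{X_i-X_j}{(\sigma_i^2+\sigma_j^2)^{1/2}},\qquad P_{ij}=2\bar\Phi(|T_{ij}|).$$

Here $\phi$ and $\Phi=1-\bar\Phi$ are the standard normal density and distribution function. We freely use the bounds $x\phi(x)/(1+x^2)\le\bar\Phi(x)\le\phi(x)/x$ and $2\bar\Phi(x)\le e^{-x^2/2}$ for $x>0$.

Let $1\le k\le n$, and let $P_{(1)}\le\dots\le P_{(n)}$ be the ordered $p$-values. The stepdown procedure with critical values $0<\alpha_k\le\dots\le\alpha_n$ rejects the $k-1$ most significant hypotheses. It then continues to reject, for $i=k,k+1,\dots$, as long as $P_{(i)}\le\alpha_i$. We consider

$$(2.1)\qquad \alpha_i=\frac{b\,k\alpha}{n-i+k},\qquad i=k,\dots,n .$$

Let $b_k(\alpha)$ be the supremum of those $b$ for which this procedure has $k$-FWER at most $\alpha$ for every $m$, every design and all means. The results quoted above give $b_k(\alpha)\ge1$.

Equality of means partitions the treatments into *blocks*, and the true hypotheses are the pairs lying within a block. Sets of pairs of this form are called *exhaustive* (Bergmann and Hommel, 1988). Let $N$ be the number of true hypotheses, and let $V(t)$ be the number of them with $P_{ij}\le t$. If $N<k$, the $k$-FWER is zero. Otherwise, we use the following argument of Lehmann and Romano (2005), which shows that only the local tests of exhaustive sets matter.

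LEMMA 2.1. *If $N\ge k$, the $k$-FWER of the stepdown procedure is at most $P\{V(\alpha_{n-N+k})\ge k\}$.*

PROOF. The $k$th smallest true $p$-value has an overall rank $i$ with $k\le i\le n-N+k$. If $k$ true hypotheses are rejected, then $P_{(i)}\le\alpha_i\le\alpha_{n-N+k}$. □

**3. A Limit to Improvement.** Consider the *graded design* $\sigma_i=\Lambda^i$, and put $U_i=2\bar\Phi(|Z_i|)$. The $U_i$ are independent and uniform. For every true pair with $j<i$,

$$(3.1)\qquad P_{ij}\to U_i\quad\text{almost surely as }\Lambda\to\infty .$$

Thus one small $U_i$ makes treatment $i$ differ significantly from all earlier treatments in its block.

THEOREM 3.1. *Let $m\ge2k$, $r=\lfloor m/(2k)\rfloor$, $N=rk(2k-1)$ and $i^*=\max\{k,n-N+1\}$. If the stepdown procedure with critical values $\alpha_k,\dots,\alpha_n$ controls the $k$-FWER at level $\alpha$ for all designs and means, then*

$$(3.2)\qquad \alpha_{i^*}\le\frac{|\log(1-\alpha)|}{rk}.$$

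*In particular, $b_k(\alpha)\le(2-1/k)|\log(1-\alpha)|/\alpha$.*

PROOF. Take the graded design with $r$ blocks of size $2k$, the other treatments being singletons. There are $N$ true hypotheses, and $rk$ treatments have at least $k$ earlier treatments in their block. By (3.1) and Fatou's lemma,

$$\liminf_{\Lambda\to\infty}P\{V(\alpha_{i^*})\ge k\}\ge1-\exp(-rk\alpha_{i^*}).$$

For fixed $\Lambda$, let the distances between the block means tend to infinity. With probability tending to one, every false hypothesis has a $p$-value below $\alpha_k$ and below all true $p$-values. The true $p$-values then have ranks at least $n-N+1$, so each one that is at most $\alpha_{i^*}$ leads to a rejection. Hence $1-\exp(-rk\alpha_{i^*})\le\alpha$, which is (3.2).

For $m=2k$, we have $r=1$ and $i^*=k$, and (2.1) gives $\alpha_k=b\alpha/(2k-1)$. The last assertion follows. □

The obstruction is not confined to small $m$. For every $m>2k$, (3.2) gives

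$$b\le\Big(2-\frac1k+\frac{k-1}{rk^2}\Big)\frac{|\log(1-\alpha)|}{\alpha}.$$

The bound (3.2) also applies to every procedure that dominates the stepdown procedure. One example is the stepup procedure with the same critical values. Another, by Theorems 4.1 and 5.1 of Guo and Rao (2008), is any generalized Hommel procedure whose double-indexed critical values satisfy $\alpha_{k,n-i+k}=\alpha_i$.

REMARK 3.1. The logical relations alone do not permit any $b>1$. Indeed, $k\alpha/n$ is sharp under arbitrary dependence when all hypotheses are true (Lehmann and Romano, 2005).

The dependence alone permits almost nothing either, if every intersection must have a level $\alpha$ local test, as in the generalized closure principle. Let $I$ consist of $r$ disjoint stars, each joining a treatment to $k$ earlier ones. The local test corresponding to (2.1) rejects if $k$ of the $p$-values in $I$ are at most $b\alpha/r$. By (3.1), its size tends to $1-(1-b\alpha/r)^r$. This forces $b\le|\log(1-\alpha)|/\alpha$. For $k\ge2$, however, $I$ is not exhaustive.

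**4. Probability Inequalities.** In this section, we develop the tools for showing that the design of Section 3 is asymptotically least favorable.

4.1. *Lognormal Order Statistics.* Markov's inequality bounds the expected $k$th largest of $d$ nonnegative variables with mean one by $d/k$. For independent lognormal variables, this bound can be nearly halved.

LEMMA 4.1. *Let $G_1,\dots,G_d$ be independent standard normal variables, let $s_j\ge0$, and put $L_j=\exp(s_jG_j-s_j^2/2)$. Denote the ordered values by $L_{[1]}\ge\dots\ge L_{[d]}$. Then, for $1\le k\le d$,*

$$EL_{[k]}\le\max\Big\{1,\frac d{2k-1}\Big\}.$$

PROOF. The case $k=1$ is trivial, so let $k\ge2$.

(i) Suppose $d\le2k-1$. Adding variables cannot decrease $L_{[k]}$, so we may take $d=2k-1$. If $s_j>0$, the density $g$ of $\log L_j$ satisfies $g(-a)=e^ag(a)$, a property known as put–call symmetry (Carr and Lee, 2009). Condition on all the $A_j=|\log L_j|$. The $L_j$ remain independent, and $L_j$ equals $e^{A_j}$ with probability $1/(1+e^{A_j})\le1/2$ and $e^{-A_j}$ otherwise. Its conditional mean is one. This description also covers $s_j=0$.

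For any number $d$ of such two-point variables, put $M_{d,j}=L_{[j+1]}+\dots+L_{[d-j]}$. We show by induction on $d$ that

$$EM_{d,j}\le d-2j,\qquad 0\le j\le d/2 .$$

This is clear if $j=0$ or $2j=d$. Otherwise, remove a variable with the largest $A$, and use primes for the remaining variables. If the removed variable takes its upper value, it is a maximum, and $M_{d,j}=L'_{[j]}+\dots+L'_{[d-j-1]}$. If it takes its lower value, it is a minimum, and $M_{d,j}=L'_{[j+1]}+\dots+L'_{[d-j]}$.

The first sum is at least the second. It occurs with probability at most $1/2$, independently of the remaining variables. The two sums add up to $M'_{d-1,j-1}+M'_{d-1,j}$. Hence

$$EM_{d,j}\le\tfrac12\{(d+1-2j)+(d-1-2j)\}=d-2j .$$

Taking $d=2k-1$ and $j=k-1$ gives $EL_{[k]}\le1$.

(ii) Suppose $d\ge2k+1$. Let $G$ be the $k$th largest of the $G_j$. Since $sx-s^2/2\le x_+^2/2$ for $s\ge0$,

$$(4.1)\qquad L_{[k]}\le\exp(G_+^2/2).$$

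For $z\ge0$, write $w=2\Phi(z)-1$ and $y=e^{-z^2/2}$, and put $\beta=4/\pi-1$. As in Pólya (1949), we compute the normal probability of a square in polar coordinates. Using $y^a\le1-a+ay$ for $0\le a\le1$, we obtain

$$(4.2)\qquad 1-w^2=\frac4\pi\int_0^{\pi/4}y^{1+\tan^2\vartheta}\,d\vartheta\le y(1-\beta+\beta y).$$

In particular, $e^{z^2/2}\le1/(1-w^2)$. The variable $U=\bar\Phi(G)$ has the Beta$(k,d-k+1)$ distribution, so

$$EL_{[k]}\le E\frac1{4U(1-U)}=\frac{d(d-1)}{4(k-1)(d-k)}.$$

This is at most $d/(2k-1)$ exactly when $(2k-3)(d-2k)\ge1$, which holds here.

(iii) Suppose $d=2k$. The bounds (4.1) and (4.2) still apply, and (4.2) gives $w^2\ge(1-y)(1+\beta y)$. Therefore

$$(e^{z^2/2}-1)(1-w^2)\le(1-y)(1-\beta+\beta y)\le w^2\Big(1-\frac\beta{1+\beta y}\Big)\le\frac\pi4w^2 .$$

The density of $2\Phi(G)-1$ is $C_k(1-w^2)^{k-1}(1+w)$ on $(-1,1)$, where $C_k\int_{-1}^1(1-w^2)^{k-1}dw=1$. Using $1+w\le2$ and integrating by parts, we get

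$$EL_{[k]}-1\le\frac\pi2C_k\int_0^1w^2(1-w^2)^{k-2}dw=\frac\pi{8(k-1)}.$$

For $k\ge3$, this is at most $1/(2k-1)$, as required.

For $k=2$, we evaluate the expectation in (4.1) exactly. Put $J_j=\int_0^\infty(1-w^j)\,dz$. Then $J_1=\sqrt{2/\pi}$, and two integrations by parts give $J_j=4j(j-1)\int_0^\infty w^{j-2}\phi(z)^2dz$ for $j\ge2$. Thus $J_2=2/\sqrt\pi$ and $J_3=12\pi^{-3/2}\arctan(1/\sqrt2)$. Since $C_2=3/4$ and $P\{G\le0\}=5/16$,

$$E\exp(G_+^2/2)=\frac5{16}+\frac3{2\sqrt{2\pi}}(J_2+J_3-J_1)<1.31<\frac43 .\qquad\square$$

4.2. *Outlying Treatments.* We next isolate the treatments that are likely to cause many false rejections. The device is the usual truncation of the projections of a $U$-statistic.

Fix $t\in(0,1)$, and write

$$t=2\bar\Phi(u),\qquad V=V(t),\qquad \mu=EV=Nt,\qquad c=\mu/k .$$

The other treatments in the block of $i$ are its *partners*. Let $d_i$ be their number, so that $\sum_id_i=2N$ and $d_i\le\sqrt{2N}$. Let $V_i$ be the number of partners $j$ with $|T_{ij}|\ge u$. Since disjoint pairs have independent statistics,

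$$(4.3)\qquad \operatorname{Var}V\le2\mu\max_id_i .$$

For partners, $T_{ij}=\rho_{ij}Z_i-\tau_{ij}Z_j$, where $\rho_{ij}=\sigma_i/(\sigma_i^2+\sigma_j^2)^{1/2}$ and $\tau_{ij}=(1-\rho_{ij}^2)^{1/2}$. Define

$$p_{ij}(z)=P\{|T_{ij}|\ge u\mid Z_i=z\},\qquad f_i(z)=\sum_jp_{ij}(z),\qquad w_{ij}(z)=\frac{u-\rho_{ij}z}{\tau_{ij}},$$

where the sum is over the partners of $i$. Each $p_{ij}$ is even, continuous and increasing in $|z|$. For $z\ge0$, it lies between $\bar\Phi(w_{ij}(z))$ and $2\bar\Phi(w_{ij}(z))$.

Fix $\varepsilon>0$ and $K\ge1$, and put $h=\varepsilon k$ and $z_0=u-K^2/u$. Call treatment $i$ *heavy* if $f_i(Z_i)>h$. Up to a null set, this event is $\{|Z_i|>z_i\}$ for some $z_i\in[0,\infty]$, and $f_i(z_i)=h$ if $0<z_i<\infty$. Its probability is $\pi_i=2\bar\Phi(z_i)$. Let $\mathcal C=\{i:z_i\ge z_0\}$. Let $V^\circ$ count the true pairs with $|T_{ij}|\ge u$ in which neither treatment is heavy.

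LEMMA 4.2. *With this notation:*

*(i) $\pi_i\le d_it/h$ and $E\{V^\circ(V^\circ-1)\}\le(EV^\circ)^2+2h\mu$. In particular, $\operatorname{Var}V^\circ\le\mu(1+2h)$.*

*(ii) If $z\ge K$ and $w_{ij}(z)\ge K$, then $2\bar\Phi(z)p_{ij}(z)\le3t/K$.*

*(iii) If $c\le1$ and $t$ is sufficiently small, depending only on $\varepsilon$ and $K$, then $z_i\ge K$ for all $i$ and $\sum_{i\notin\mathcal C}\pi_i\le6c/(\varepsilon K)$.*

PROOF. (i) The first bound is Markov's inequality. In the factorial moment, disjoint pairs contribute at most $(EV^\circ)^2$. Two pairs sharing treatment $i$ are independent given $Z_i$. All such terms therefore contribute at most $E\{f_i(Z_i)^2;f_i(Z_i)\le h\}\le hd_it$. Now sum over $i$.

(ii) Put $w=w_{ij}(z)$ and $R=(z^2+w^2)^{1/2}$. By the Cauchy–Schwarz inequality, $u=\rho_{ij}z+\tau_{ij}w\le R$. Also, $\phi(R)\le2R\bar\Phi(R)$ and $R/(zw)\le\sqrt2/K$. Hence

$$2\bar\Phi(z)p_{ij}(z)\le4\bar\Phi(z)\bar\Phi(w)\le\frac{4\phi(R)}{\sqrt{2\pi}\,zw}\le\frac{8\bar\Phi(u)}{\sqrt\pi K}\le\frac{3t}K .$$

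(iii) By (i), $\pi_i\le\sqrt{2N}\,t/(\varepsilon k)\le\sqrt{2t}/\varepsilon$. Thus $z_i\ge K$ for small $t$. If $i\notin\mathcal C$ and $u\ge K$, then $w_{ij}(z_i)>0$ and

$$w_{ij}(z_i)^2\ge u^2-z_i^2\ge u^2-z_0^2\ge K^2 .$$

So (ii) gives $h\pi_i=\sum_j2\bar\Phi(z_i)p_{ij}(z_i)\le3d_it/K$. Summing over $i$ completes the proof. □

The constant $2k-1$ comes from the next lemma. Its proof uses the rescaling of highly correlated normal tails familiar from Hüsler and Reiss (1989).

LEMMA 4.3. *Fix $K\ge1$. As $t\to0$, uniformly in $m$, the design, the means and the integer $l\ge1$,*

$$\sum_iP\{|Z_i|>z_0,\ V_i\ge l\}\le(1+o(1))\frac\mu{2l-1}.$$

*If the designs satisfy $\max_i\sigma_i\le B\min_i\sigma_i$ for a fixed $B$, the left side is $o(\mu/l)$.*

PROOF. Fix $\delta\in(0,1/2)$ and $\eta\in(0,1)$. Call a partner $j$ of $i$ *minor* if $\sigma_j\le\eta\sigma_i$. Let $D_i$ count the minor partners with $\operatorname{sgn}(Z_i)T_{ij}\ge u$.

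We first show that $V_i-D_i$ is negligible. Write $Z_i=\rho_{ij}T_{ij}+\tau_{ij}G$, where $G$ is standard normal and independent of $T_{ij}$. Suppose that $|Z_i|>z_0$ and $|T_{ij}|\ge u$, but $j$ is not counted in $D_i$. If $Z_i$ and $T_{ij}$ have opposite signs, then $|G|>z_0$. Otherwise $j$ is not minor, so $\rho_{ij}<\rho_0=(1+\eta^2)^{-1/2}$. In that case, either $|T_{ij}|>u+1$ or $|G|>z_0-\rho_0(u+1)$. The total probability is at most

$$t\Big\{2\bar\Phi(z_0)+\frac{\bar\Phi(u+1)}{\bar\Phi(u)}+2\bar\Phi\big(z_0-\rho_0(u+1)\big)\Big\}=o(t).$$

By Markov's inequality,

$$(4.4)\qquad \sum_iP\{|Z_i|>z_0,\ V_i-D_i\ge\delta l\}=o(\mu/l).$$

This proves the last assertion of the lemma, because there all $D_i$ vanish when $\eta<1/B$.

In general, $V_i\ge l$ and $V_i-D_i<\delta l$ imply $D_i\ge q$, where $q=\lfloor(1-\delta)l\rfloor+1$. We now bound $P\{|Z_i|>z_0,D_i\ge q\}$. By symmetry, it is twice the contribution of $Z_i>z_0$. Write $Z_i=u+x/u$, so that $x>-K^2$, and put $\gamma=2/(1+\sqrt{1+\eta^2})<1$. On this range, the density of $x$ is at most

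$$\frac{\phi(u)}ue^{-x}\le\frac{\phi(u)}ue^{(1-\gamma)K^2}e^{-\gamma x}.$$

Let $j$ be a minor partner, and put $\omega_j=\sigma_j/\sigma_i$. If $T_{ij}\ge u$, then

$$x\ge u\omega_jZ_j+u^2\Big(\sqrt{1+\omega_j^2}-1\Big)\ge u\omega_jZ_j+\frac{\gamma u^2\omega_j^2}2 .$$

With $s_j=\gamma u\omega_j$, it follows that $e^{-\gamma x}\le L_j=\exp(-s_jZ_j-s_j^2/2)$. Thus $D_i\ge q$ implies $e^{-\gamma x}\le L_{[q]}$.

The $L_j$ are independent of $x$, and the integral of $e^{-\gamma x}$ over the set $\{e^{-\gamma x}\le L_{[q]}\}$ is $L_{[q]}/\gamma$. Since $2\phi(u)/u\le(1+u^{-2})t$, Lemma 4.1 gives

$$(4.5)\qquad P\{|Z_i|>z_0,\ D_i\ge q\}\le(1+u^{-2})\gamma^{-1}e^{(1-\gamma)K^2}\,t\,\psi(d_i^-).$$

Here $d_i^-$ is the number of minor partners of $i$, and $\psi(d)$ equals $0$ for $d<q$ and $\max\{1,d/(2q-1)\}$ for $d\ge q$.

Finally, we use the block structure. Order a block of size $s$ by increasing $\sigma_i$. Its members have at most $0,1,\dots,s-1$ minor partners, respectively. The function $\psi$ is nondecreasing, and

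$$(4.6)\qquad \sum_{d=0}^{s-1}\psi(d)\le\frac{s(s-1)}{2(2q-1)} .$$

Indeed, for $s\le2q$ the left side is $(s-q)_+$, and

$$s(s-1)-2(2q-1)(s-q)=(s-2q)(s-2q+1)\ge0$$

for every integer $s$. Beyond $s=2q$, the two sides of (4.6) have equal increments.

Summing over blocks gives $\sum_i\psi(d_i^-)\le N/(2q-1)$. Moreover, $2q-1\ge(1-2\delta)(2l-1)$. The lemma follows from (4.4) and (4.5), since $\delta$ and $\eta$ can be taken arbitrarily small. □

**5. Stepdown Procedure.** We now show that the bound of Theorem 3.1 is attained as $\alpha\to0$, and is not far from being attained at conventional levels when $k$ is large.

5.1. *Small Levels.* The usual critical values rest on Markov's bound $P\{V\ge k\}\le Nt/k$. The following result replaces it.

THEOREM 5.1. *Let $\zeta>0$.*

*(i) There is $c_0>0$, depending only on $\zeta$, such that for all $m$, $k$, designs and means,*

$$P\{V(t)\ge k\}\le(1+\zeta)\frac{Nt}{2k-1}\qquad\text{whenever }Nt\le c_0k .$$

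*(ii) If $k\ge2$ and $\max_i\sigma_i\le B\min_i\sigma_i$, the right side can be replaced by $\zeta Nt/k$, with $c_0$ depending only on $\zeta$ and $B$.*

PROOF. We may assume $N\ge k$, and also $k\ge2$ by the Bonferroni inequality. Then $t\le c$, so $t\to0$ as $c\to0$. Fix $\delta\in(0,1/2)$ and put $l=\lfloor(1-\delta)k\rfloor+1$. If $V\ge k$, one of the following events occurs.

(a) $V^\circ\ge k$. By Lemma 4.2(i), its probability is at most $(\mu^2+2h\mu)/\{k(k-1)\}\le c(2c+4\varepsilon)$.

(b) Some $i\notin\mathcal C$ is heavy. By Lemma 4.2(iii), its probability is at most $6c/(\varepsilon K)$ for small $c$.

(c) Some $i$ is heavy and $V-V_i\ge\delta k$. Since $V-V_i$ is independent of $Z_i$, its probability is at most $\sum_i\pi_i\mu/(\delta k)\le2c^2/(\varepsilon\delta)$.

(d) Some $i\in\mathcal C$ is heavy and $V_i\ge l$. By Lemma 4.3, its probability is at most $(1+o(1))\mu/\{(1-2\delta)(2k-1)\}$.

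Since $c\le2\mu/(2k-1)$, we obtain, uniformly as $c\to0$,

$$\frac{2k-1}\mu P\{V\ge k\}\le\frac1{1-2\delta}+8\varepsilon+\frac{12}{\varepsilon K}+o(1).$$

Choosing $\delta$ and $\varepsilon$ small, and then $K$ large, proves (i). Under the assumptions of (ii), event (d) has probability $o(\mu/k)$, so the first term on the right disappears. □

THEOREM 5.2. *As $\alpha\to0$, $b_k(\alpha)\to2-1/k$ uniformly in $k\ge1$.*

PROOF. Let $\zeta>0$, and take $b=(2-1/k)/(1+\zeta)$ in (2.1). In Lemma 2.1, we have $t=\alpha_{n-N+k}=bk\alpha/N$, so $Nt/k\le2\alpha$. If $2\alpha\le c_0$, Theorem 5.1(i) bounds the $k$-FWER by $(1+\zeta)bk\alpha/(2k-1)=\alpha$. The matching upper bound on $b_k(\alpha)$ is Theorem 3.1. □

By the same argument, Theorem 5.1(ii) shows that, for $k\ge2$ and designs of bounded imbalance, every fixed multiplier is valid once $\alpha$ is small enough. Unbounded imbalance is therefore essential to the limit $2-1/k$.

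REMARK 5.1. Suppose the common scale is estimated, so that $T_{ij}/S$ is referred to Student's distribution, where $\nu S^2\sim\chi^2_\nu$ is independent of the $X_i$. If $\nu\ge\log^2(n/\alpha)$, the multiplier $(2-1/k)/(1+\zeta)$ remains valid for all $\alpha$ below a threshold depending only on $\zeta$.

To see this, we may assume $b\ge1$ and $\ell=\log(1/t)\ge2$, so that $\nu\ge\ell^2$. Let $v$ be the two-sided Student critical value at level $t$. Given $S$, the relevant count is $V(t_S)$, where $t_S=2\bar\Phi(vS)$ has mean $t$. From $t\le Ee^{-v^2S^2/2}=(1+v^2/\nu)^{-\nu/2}$, we get $v^2\le4\ell$. Log-concavity of $\bar\Phi$ and Jensen's inequality give

$$t_S\le2\bar\Phi(v)e^{-\lambda(S-1)}\le te^{-\lambda(S-1)},\qquad \lambda=\frac{v\phi(v)}{\bar\Phi(v)}\le1+4\ell .$$

Now $S$ is a $\nu^{-1/2}$-Lipschitz function of a standard normal vector, and $ES\ge1-1/\nu$. Gaussian concentration therefore yields $Et_S^2\le t^2\exp\{2(\lambda+\lambda^2)/\nu\}=O(t^2)$. Apply Theorem 5.1(i), with $\zeta/2$, when $Nt_S/k\le\sqrt c$, and Markov's inequality otherwise. The second case contributes at most $E(Nt_S/k)^2/\sqrt c=O(c^{3/2})=o(\alpha)$.

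5.2. *Fixed Levels.* For large $k$, the gain can be bounded explicitly at every level.

THEOREM 5.3. *For every $\alpha\in(0,1)$,*

$$\frac4{1+\sqrt{1+16\alpha}}\le\liminf_{k\to\infty}b_k(\alpha)\le\limsup_{k\to\infty}b_k(\alpha)\le\frac{2|\log(1-\alpha)|}\alpha .$$

PROOF. The upper bound is Theorem 3.1. The lower bound is the positive root of $b\alpha/2+(b\alpha)^2=\alpha$. By Lemma 2.1, it is enough to show that

$$(5.1)\qquad \limsup P\{V\ge k\}\le c/2+c^2$$

along every sequence of problems with $k\to\infty$ and $c=Nt/k\in(0,1)$ fixed. Passing to a subsequence, we may assume that $t$ converges. If its limit is positive, then $N=O(k)$, and (4.3) gives $\operatorname{Var}V=O(k^{3/2})$. In that case $P\{V\ge k\}\to0$. So assume $t\to0$.

We first compare $V/k$ with a sum of independent variables. For $i\in\mathcal C$, let $Y_i=f_i(Z_i)/k$ if $i$ is heavy, and $Y_i=0$ otherwise. Put

$$a=\frac{EV^\circ}k,\qquad W=a+\sum_{i\in\mathcal C}Y_i,\qquad \widetilde V=V^\circ+\sum_{i\in\mathcal C}V_i\,1\{i\text{ is heavy}\}.$$

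Then $kEW=E\widetilde V$. A pair is counted twice in $\widetilde V$ only if both its treatments have $|Z_i|>z_0$, which has probability $O(t^2)$. Hence $EW\le c+o(1)$.

Given $Z_i$, the count $V_i$ is a sum of independent indicators, with mean $f_i(Z_i)$ and variance at most $f_i(Z_i)$. Thus $E\{|V_i-f_i(Z_i)|;\,i\text{ is heavy}\}\le d_it/\sqrt h$. With Lemma 4.2(i), this gives

$$E|\widetilde V/k-W|\le\frac{\sqrt{\mu(1+2h)}+2\mu/\sqrt h}k=\sqrt{2c\varepsilon}+o(1).$$

Moreover, $V\le\widetilde V$ unless some $i\notin\mathcal C$ is heavy. So, for any fixed $x\in(c,1)$,

$$(5.2)\qquad P\{V\ge k\}\le P\{W\ge x\}+\frac{\sqrt{2c\varepsilon}}{1-x}+\frac{6c}{\varepsilon K}+o(1).$$

Next we bound the tails of the $Y_i$. Let $y\ge x/2$. On $\{Y_i\ge y\}$, Chebyshev's inequality shows that $V_i\ge yk-(yk)^{2/3}$ with conditional probability at least $1-(yk)^{-1/3}$. Lemma 4.3 therefore gives

$$(5.3)\qquad \sum_{i\in\mathcal C}P\{Y_i\ge y\}\le(1+o(1))\frac c{2y},\qquad\text{uniformly in }y\ge x/2 .$$

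We finish with a size-biasing argument. Note that $a\le c<x$, and define the nondecreasing functions

$$g_i(w)=E\Big[\min\Big\{1,\frac{Y_i}{x-a}\Big\};\ Y_i\ge x-w\Big],\qquad g=\sum_{i\in\mathcal C}g_i .$$

On $\{W\ge x\}$, the ratios $Y_i/(W-a)$ sum to one, and each is at most $\min\{1,Y_i/(x-a)\}$. Since $W-Y_i$ is independent of $Y_i$,

$$P\{W\ge x\}\le\sum_{i\in\mathcal C}Eg_i(W-Y_i)\le Eg(W).$$

Once $EW\le x$, we have $g(w)\le(EW-a)/(x-a)\le EW/x$ for all $w$. For $w\le x/2$, (5.3) gives $g(w)\le(1+o(1))c/\{2(x-w)\}$. Since $1/\{2(1-v)\}\le1/2+v$ for $0\le v\le1/2$, these two bounds imply

$$g(w)\le(1+o(1))\frac cx\Big(\frac12+\frac wx\Big),\qquad w\ge0 .$$

Hence $P\{W\ge x\}\le(c/x)(1/2+c/x)+o(1)$. Insert this in (5.2), and let $K\to\infty$, $\varepsilon\to0$ and $x\to1$, in that order. This proves (5.1). □

For example, for all sufficiently large $k$,

$$1.70<b_k(0.05)<2.06,\qquad 1.92<b_k(0.01)<2.02 .$$

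**6. Single-Step Procedure.** A stepdown procedure must guard against blocks of size about $2k$ whenever $m\ge2k$. A single-step procedure, which rejects $H_{ij}$ if $P_{ij}\le t$, has its largest $k$-FWER when all means are equal. Its attainable gain therefore depends on $k/m$.

We take $t=ck/n$, which is $c/\alpha$ times the usual critical value, and let $Q_m(k,c)$ be the supremum of the $k$-FWER over all designs and means. We use the theorem of Hayter (1984) in the following form: when all means are equal, $P\{\max_{i<j}|T_{ij}|\ge u\}$ is largest in the balanced design.

THEOREM 6.1. *Let $m\to\infty$, let $k=k_m\in\{1,\dots,n\}$, and fix $c>0$.*

*(i) If $c<1$ and $k/m$ tends to $0$ or to $\infty$, then $Q_m(k,c)\to0$.*

*(ii) If $k/m\to\kappa\in(0,\infty)$, then $\liminf Q_m(k,c)>0$. For $\kappa<1$, this lower limit is at least $1-\exp\{-2c\kappa(1-\kappa)\}$.*

*(iii) If $\log k/\sqrt{\log m}\to\infty$ and $ck<n$, then, in the balanced design with equal means, $V(ck/n)/k\to c$ in probability.*

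PROOF. Throughout, all means are equal, so $N=n$ and $\mu=ck$. If $k/m\to\infty$, then (4.3) gives $\operatorname{Var}(V/k)\le2cm/k\to0$ in every design. This proves (i) and (iii) in that case. By passing to subsequences, we may therefore assume $k=O(m)$. Then $u\to\infty$ and $u=O(\sqrt{\log m})$. Since $e^{-u^2/2}=O(tu)$, we also have

$$(6.1)\qquad me^{-u^2/4}=O(\sqrt{ku}).$$

(i) Let $k/m\to0$. It suffices to treat bounded $k$ and $k\to\infty$. If $k$ is bounded, Hayter's theorem and (6.1) give

$$P\{V\ge1\}\le P\{\max_i|Z_i|\ge u/\sqrt2\}\le2m\bar\Phi(u/\sqrt2)=O(\sqrt{k/u})\to0 .$$

Now let $k\to\infty$. By Lemma 4.2(iii), eventually all $z_i\ge K$. If $z_i<\infty$, then $f_i(z_i)=h$, so at most $h/\bar\Phi(K)$ partners have $w_{ij}(z_i)<K$. For these, we use $\pi_ip_{ij}(z_i)\le t$, which follows from the monotonicity of $p_{ij}$. For the others, we use Lemma 4.2(ii). Thus $h\pi_i\le ht/\bar\Phi(K)+3d_it/K$. By Lemma 4.2(i) and Chebyshev's inequality,

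$$P\{V\ge k\}\le\sum_i\pi_i+P\{V^\circ\ge k\}\le\frac{mt}{\bar\Phi(K)}+\frac{6c}{\varepsilon K}+\frac{c(1/k+2\varepsilon)}{(1-c)^2}.$$

Here $mt\to0$. Let $m\to\infty$, then $K\to\infty$, and then $\varepsilon\to0$.

(ii) By (3.1), $Q_m(k,c)\ge P\{\sum_i(i-1)1\{U_i<t\}\ge k\}$. Also, $mt\to2c\kappa$. For $\kappa<1$, this probability is at least $1-(1-t)^{m-k}$, which has the stated limit. For general $\kappa$, the number of indices with $i-1\ge m/2$ and $U_i<t$ is asymptotically Poisson with mean $c\kappa$. For large $m$, the sum is at least $k$ whenever this number exceeds $2\kappa$.

(iii) Write $Z_i=(T_{ij}+G)/\sqrt2$, as in the proof of Lemma 4.3. Given $|T_{ij}|\ge u$, we have $|Z_i|\le u/\sqrt2+K$ with probability at least $1-2\bar\Phi(K)-o(1)$. By (6.1) and the assumption on $k$,

$$f_i(u/\sqrt2+K)\le2m\bar\Phi(u/\sqrt2-K)=O(\sqrt{ku}\,e^{Ku})=o(k).$$

Since $K$ is arbitrary, $E(V-V^\circ)=o(\mu)$ for every fixed $\varepsilon$. Lemma 4.2(i) now gives $\limsup E|V/k-c|\le\sqrt{2c\varepsilon}$. Let $\varepsilon\to0$. □

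By (i), the single-step critical value can eventually be multiplied by any factor below $1/\alpha$ when $k/m$ tends to $0$ or $\infty$. Under the conditions of (iii), no factor above $1/\alpha$ is valid. When $k/m\to1/2$, part (ii) limits the factor to $2|\log(1-\alpha)|/\alpha$. At $\alpha=0.05$, the limiting factor is thus $20$ for $k\sim m^{1/2}$ and for $k\sim m^{3/2}$, but less than $2.06$ for $k\sim m/2$.

The theorem also shows that the Tukey–Kramer method, which uses the critical value of the balanced design in every design, does not extend to the $k$-FWER.

COROLLARY 6.1. *Fix $\alpha\in(0,1)$, and let $m\to\infty$ with $k/m\to1/2$. Let $t_m$ be the single-step critical value whose $k$-FWER is exactly $\alpha$ in the balanced design with equal means. Then the supremum over designs of its $k$-FWER has lower limit at least $1-e^{-1/2}>0.39$.*

PROOF. By Theorem 6.1(iii), for every $c<1$ we eventually have $t_m\ge ck/n$. Apply Theorem 6.1(ii), and let $c\to1$. □

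**7. Concluding Remarks.** For pairwise comparisons of normal means, we have found the factor by which the standard stepdown critical values can be enlarged at small levels without restricting the design. It is $2-1/k$, and it is approached by blocks of $2k$ treatments with widely different sample sizes. For $k\ge2$, the enlarged critical values cannot be justified by requiring a level $\alpha$ test of every intersection. They are valid because only exhaustive sets need to be considered.

Theorem 3.1 holds for every $\alpha$ and $k$, but the results on validity are asymptotic. Their error terms depend on the normal quantile $u$ and decrease slowly, and we have not obtained a usable multiplier for a specified small $k$ at $\alpha=0.05$. The exact value of $b_k(\alpha)$ remains open.

We have also considered only a common multiplier. Individual critical values may admit larger increases, as Section 6 shows for the first one. It would be of interest to find the best value at each step, and to decide whether stepup or generalized Hommel procedures can reach the limit in Theorem 3.1.

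**References.**

Bergmann, B. and Hommel, G. (1988). Improvements of general multiple test procedures for redundant systems of hypotheses. In *Multiple Hypotheses Testing* (P. Bauer, G. Hommel and E. Sonnemann, eds.) 100–115. Springer, Berlin.

Carr, P. and Lee, R. (2009). Put-call symmetry: extensions and applications. *Math. Finance* **19** 523–560.

Guo, W. and He, L. (2026). Graphical multiple testing with $k$-FWER control: a compatibility-based closure framework. arXiv:2612.19930.

Guo, W. and Rao, M. B. (2008). On stepwise control of the generalized familywise error rate. arXiv:0810.5004. Theorem numbers refer to this version. A revision appeared in *Electron. J. Stat.* **4** (2010).

Guo, W. and Romano, J. P. (2007). A generalized Šidák–Holm procedure and control of generalized error rates under independence. *Stat. Appl. Genet. Mol. Biol.* **6**, Article 3.

Hayter, A. J. (1984). A proof of the conjecture that the Tukey–Kramer multiple comparisons procedure is conservative. *Ann. Statist.* **12** 61–75.

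Hommel, G. (1986). Multiple test procedures for arbitrary dependence structures. *Metrika* **33** 321–336.

Hommel, G. and Hoffmann, T. (1988). Controlled uncertainty. In *Multiple Hypotheses Testing* (P. Bauer, G. Hommel and E. Sonnemann, eds.) 154–161. Springer, Berlin.

Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* **7** 283–286.

Korn, E. L., Troendle, J. F., McShane, L. M. and Simon, R. (2004). Controlling the number of false discoveries: application to high-dimensional genomic data. *J. Statist. Plann. Inference* **124** 379–398.

Lehmann, E. L. and Romano, J. P. (2005). Generalizations of the familywise error rate. *Ann. Statist.* **33** 1138–1154.

Pólya, G. (1949). Remarks on computing the probability integral in one and two dimensions. In *Proc. Berkeley Symp. Math. Statist. Probab.* 63–78. Univ. California Press.

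Romano, J. P. and Shaikh, A. M. (2006). Stepup procedures for control of generalizations of the familywise error rate. *Ann. Statist.* **34** 1850–1873.

Romano, J. P. and Wolf, M. (2007). Control of generalized error rates in multiple testing. *Ann. Statist.* **35** 1378–1408.

Sarkar, S. K. (2008). Generalizing Simes' test and Hochberg's stepup procedure. *Ann. Statist.* **36** 337–363.

Shaffer, J. P. (1986). Modified sequentially rejective multiple test procedures. *J. Amer. Statist. Assoc.* **81** 826–831.

Yekutieli, D. (2008). False discovery rate control for non-positively regression dependent test statistics. *J. Statist. Plann. Inference* **138** 405–415.
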